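# How Hard Is Multimodal Bilevel Optimization? An Optimal Fully First-Order Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Fully first-order methods for bilevel optimization (BO) were designed for non-convex inner problems. Their guarantees, however, typically either prevent inner local minima from appearing and disappearing, or accept inner saddle points as solutions. In this work, we determine the gradient complexity of BO with an arbitrary smooth inner objective, when the inner variable must be second-order stationary. A simple method reaches an $\varepsilon$-KKT point with inner error $\delta$ using $\tilde O(\delta^{-4}\varepsilon^{-5})$ gradients, with no convexity, Polyak–Łojasiewicz, Morse or strict-saddle assumption. Under a regularity condition with constant $\kappa$, which holds generically, the inner error vanishes and the cost is $\tilde O(\kappa^4\varepsilon^{-5})$. We prove that both bounds are optimal up to a logarithm among all randomized algorithms, including those that use Hessian-vector products. Multimodality therefore raises the optimal exponent of BO from $2$ to $5$.

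## 1 Introduction

We study the bilevel optimization (BO) problem

$$
\min_{v\in\mathbb R^m,\ \theta\in\mathbb R^n} f(v,\theta)\qquad \text{s.t.}\qquad \theta \text{ is a local minimizer of } g(v,\cdot), \tag{1}
$$

where the outer objective $f$ and the inner objective $g$ are smooth, and $g(v,\cdot)$ may have many local minima. The constraint is local because global minimization of a general $g$ is intractable even for one fixed $v$.

Ye, Liu, Wright, Stone and Liu [1] introduced BOME to solve BO with gradients alone on the non-convex losses of deep learning. For unimodal $g$, this program has been very successful [2–5]. With a strongly convex inner problem, $\tilde O(\varepsilon^{-2})$ gradients suffice [3], which matches the single-level lower bound [6].

The multimodal case is much less understood. It is treated in [1] under a Polyak–Łojasiewicz (PL) inequality inside each attraction basin. We show that this hypothesis excludes even a double well, and that on a double well the stationarity measure of [1] can stay bounded away from zero. The obstruction is a *fold*: as $v$ moves, a local minimum merges with a saddle point and disappears. The best outer value may be attained exactly there.

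In this work, we ask what can be computed in the presence of such points, and at what cost. Our contributions are:

**1)** We give a fully first-order method that finds approximate KKT points, with a multiplier for inner curvature, for every smooth $g$. It uses $\tilde O(\delta^{-4}\varepsilon^{-5})$ gradients in general and $\tilde O(\kappa^4\varepsilon^{-5})$ on $\kappa$-regular problems.

**2)** We prove matching lower bounds for all randomized algorithms. This is the main result. The bounds allow Hessian-vector products, so implicit and iterative differentiation cannot improve the rates.

**3)** We show that the regularity condition is generic. Under it, our feasible set is exactly the closure of the feasible set of (1).

## 2 Background

Write $x=(v,\theta)$, $c(x)=\nabla_\theta g(x)$ and $H(x)=\nabla^2_{\theta\theta}g(x)$. We use $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb S^n$ for the symmetric matrices. For $s\in\mathbb R^n$, $x+s$ means $(v,\theta+s)$.

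**Hypergradient Descent.** Where $c=0$ and $H\succ0$, the inner minimizer is locally a function of $v$. The derivative of $f$ along it is $\nabla_vf-\nabla^2_{v\theta}g\,H^{-1}\nabla_\theta f$. At a fold, $H$ is singular and this formula is unavailable.

**Attraction Points.** Let $\theta^\diamond(v,\theta)$ be the limit of gradient descent on $g(v,\cdot)$ started at $\theta$, with step $\alpha\le1/L$, where $\nabla g$ is $L$-Lipschitz. Put

$$q^\diamond=g(v,\theta)-g(v,\theta^\diamond),\qquad \mathcal K^\diamond=\min_{\lambda\ge0}\|\nabla f+\lambda\nabla q^\diamond\|^2+q^\diamond .$$

Theorem 2 of [1] bounds $\mathcal K^\diamond$ along the iterates of BOME. Its Assumption 4 requires that $\theta^\diamond$ exist and that $\|\nabla_\theta g\|^2\ge\mu q^\diamond$ everywhere, for some $\mu>0$.

**Proposition 1.** *(i) Under that assumption, the stationary points of $g(v,\cdot)$ form a connected set. In particular, a nondegenerate local minimizer is the only stationary point.*

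*(ii) Let $m=n=1$, $f=\sqrt{1+\theta^2}$ and $g=\frac12\theta^2-2\sqrt{1+\theta^2}-v\theta$. Then $\mathcal K^\diamond\ge1/100$ at every point whose attraction point is a local minimizer.*

In (ii), the local minimizers form two branches, and $f$ decreases along each branch toward the fold at which it ends. A solution concept for multimodal BO must include these endpoints.

## 3 Method

We replace the constraint in (1) by its second-order necessary condition, as in [9] (see also [10]):

$$
\min_x f(x)\quad\text{s.t.}\quad q(x):=\|c(x)\|+\nu(x)\le0,\qquad \nu(x):=\max\{0,-\lambda_{\min}(H(x))\}. \tag{2}
$$

**Frozen Displacements.** Like BOME, the method builds an estimate $\hat q$ from differences of $g$ and steps along $\nabla f+\lambda\nabla\hat q$. BOME holds the *endpoint* of its inner loop constant when differentiating $\hat q$. We hold two *displacements* constant. The first follows the inner gradient. The second is a direction of least curvature, found by a finite-difference Lanczos loop.

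> **Algorithm 1.**
> **Input:** $x_0$, penalty $\lambda$, step size $\xi$, difference step $h$, inner steps $T\le n$, outer steps $K$.
>
> **For** $k=0,\dots,K-1$:
> 1. Set $d_k=c(x_k)/\|c(x_k)\|$, with $d_k=0$ if $c(x_k)=0$.
> 2. Draw a uniform unit vector $r_1\in\mathbb R^n$. For $t=1,\dots,T$, set $y_t=(c(x_k+hr_t)-c(x_k))/h$. If $t<T$, choose a unit vector $r_{t+1}\perp r_1,\dots,r_t$ with $y_t\in\mathrm{span}(r_1,\dots,r_{t+1})$.
> 3. Minimize $\langle\sum_t\alpha_tr_t,\sum_t\alpha_ty_t\rangle$ over $\|\alpha\|=1$. Set $s_k=\sum_t\alpha_tr_t$ if the minimum is negative, and $s_k=0$ otherwise.
> 4. Treating $d_k$ and $s_k$ as constants, set
> $$\hat q_k(x)=\frac{g(x+hd_k)-g(x)}h-\frac{g(x+hs_k)-2g(x)+g(x-hs_k)}{h^2}.$$
> 5. Update $x_{k+1}=x_k-\xi\,(\nabla f(x_k)+\lambda\nabla\hat q_k(x_k))$.
>
> **Output:** $x_k$ for a uniformly random $k\in\{0,\dots,K-1\}$.

Each iteration uses one gradient of $f$ and at most $T+4$ gradients of $g$.

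## 4 Analysis

Section 4.1 gives the KKT conditions of (2). Section 4.2 bounds the cost of meeting them, and Section 4.3 shows that this cost is necessary.

**Assumption 1 (Smoothness).** The maps $f,\nabla f,\nabla g,Dc,H,DH$ exist and are $L$-Lipschitz in $x$, with $L\ge1$. Here $D$ denotes the derivative in $x$.

**Assumption 2 (Boundedness).** $f(x_0)-\inf f\le\Delta$.

Assumption 1 says that the objective and the two constraint maps $c$ and $H$ are Lipschitz and smooth. It imposes no shape on $g(v,\cdot)$.

### 4.1 KKT Conditions

Problem (2) has the constraints $c(x)=0$ and $H(x)\succeq0$. Define

$$
\mathcal M(x)=\{(\omega,Z)\in\mathbb R^n\times\mathbb S^n:\ Z\succeq0,\ (H(x)+\nu(x)I)Z=0\},
$$
$$
\mathcal A_x(\omega,Z)=\nabla_x\big[\langle\omega,c(x)\rangle-\langle Z,H(x)\rangle\big].
$$

**Definition 1.** A point $x$ is *$(\varepsilon,\delta)$-KKT* if $q(x)\le\delta$ and $\|\nabla f(x)+\mathcal A_x(\omega,Z)\|\le\varepsilon$ for some $(\omega,Z)\in\mathcal M(x)$.

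If $H(x)\succ0$, then $Z=0$ and we recover the KKT condition in Section 4.1 of [1]. For strongly convex $g(v,\cdot)$, an $(\varepsilon,0)$-KKT point is, up to constants, a point with hypergradient at most $\varepsilon$. The multiplier $Z$ accounts for folds and more degenerate endpoints.

**Definition 2.** For $\kappa\ge1$, $g$ is *$\kappa$-regular* on a set $X$ if

$$\|\omega\|+\operatorname{tr}Z\le\kappa\|\mathcal A_x(\omega,Z)\|$$

whenever $x\in X$, $q(x)\le1/\kappa$ and $(\omega,Z)\in\mathcal M(x)$.

This is a quantitative form of Robinson's constraint qualification. It allows singular inner Hessians.

**Proposition 2.** *(i) Let $g\in C^\infty$. For almost every $(a,A)\in\mathbb R^n\times\mathbb S^n$, the function $g+\langle a,\theta\rangle+\frac12\theta^\top A\theta$ is $\kappa$-regular on each compact set, for some $\kappa$ depending on the set.*

*(ii) Under Assumption 1, let $q(x)=0$ and let $g$ be $\kappa$-regular on $\{x\}$. Then $x$ is a limit of points with $c=0$ and $H\succ0$. If $x$ is a local solution of (2), it is $(0,0)$-KKT.*

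For generic $g$, problem (2) is therefore problem (1) with its feasible set closed.

### 4.2 Convergence with multimodal $g$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $0<\varepsilon\le L$, $0<\delta\le\Delta$ and $q(x_0)\le\delta/4$. Run Algorithm 1 with the parameters in (4), for which*

$$
K=O\Big(1+\frac{\Delta^4L^3}{\delta^3\varepsilon^4}\Big),\qquad T=O\Big(\frac{\Delta L}{\delta\varepsilon}\log\frac{2nK\Delta L}{\delta\varepsilon}\Big).
$$

*With probability at least $0.9$, the output is within distance $\varepsilon\delta/(24\Delta L)$ of an $(\varepsilon,\delta)$-KKT point $\hat x$. This point satisfies $f(\hat x)\le f(x_0)+3\Delta$, and every feasible point $x$ of (1) satisfies*

$$
f(x)\ge f(\hat x)-\varepsilon\|x-\hat x\|-\frac{6\Delta L}{\delta}\|x-\hat x\|^2. \tag{3}
$$

**Theorem 2.** *Suppose in addition that $g$ is $\kappa$-regular on $\{f\le f(x_0)+3\Delta\}$, and take $\delta=\Delta/(\kappa(\Delta+L))$. Then the point $\hat x$ in Theorem 1 is $(\varepsilon,0)$-KKT.*

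**Remark.** For fixed $L$ and $\Delta$, the total costs are $\tilde O(\delta^{-4}\varepsilon^{-5})$ and $\tilde O(\kappa^4\varepsilon^{-5})$. They are independent of $m$ and logarithmic in $n$. If $g(v_0,\cdot)$ is bounded below, one run of a single-level method such as [22] supplies $x_0$.

### 4.3 A matching lower bound

We now give algorithms a stronger oracle. A query is a pair $(x,\dot x)$. The answer consists of $f,g,\nabla f,\nabla g$ at $x$, together with $\nabla^2g(x)\dot x$. Queries may be randomized, adaptive and unbounded. Computation between queries is free.

**Theorem 3.** *There are absolute constants $L,\Delta,c_0>0$ with the following property. For all $\varepsilon,\delta\in(0,c_0]$ there are dimensions $m,n\le\mathrm{poly}(1/(\varepsilon\delta))$, a point $x_0$, a function $f$ and a distribution over functions $g\in C^2$ such that:*

1. *Every instance satisfies Assumptions 1 and 2 and $q(x_0)=0$. Each $g(v,\cdot)$ is coercive, and $g$ is $((L+2)/\delta)$-regular on the whole space.*
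2. *For every algorithm making at most $c_0\,\delta^{-4}\varepsilon^{-5}$ queries, with probability at least $0.9$ the output is at distance at least $\sqrt\delta/2$ from every $(\varepsilon,\delta)$-KKT point.*

Every $(\varepsilon,0)$-KKT point is $(\varepsilon,\delta)$-KKT. Taking $\delta=(L+2)/\kappa$ thus gives $\Omega(\kappa^4\varepsilon^{-5})$ for $\kappa$-regular problems, once $\kappa$ exceeds an absolute constant. **Theorems 1 and 2 are therefore optimal in $\varepsilon$, $\delta$ and $\kappa$, up to one logarithmic factor.** For a fixed such $\kappa$, it takes $\Omega(\varepsilon^{-5})$ queries even to come within a constant distance of an $(\varepsilon,0)$-KKT point.

The bound is a product of three costs. Let $N\asymp(\varepsilon\delta)^{-2}$. The instance has about $\delta N$ stages, each invisible until the previous one is complete. Completing a stage requires learning a constant fraction of an $N$-dimensional space of directions in which the inner minimum is about to lose stability. Each query gains only $O(N^{-1/2})$ of one such direction, however the algorithm interleaves its work. The total is $\delta N\cdot N\cdot\sqrt N\asymp\delta^{-4}\varepsilon^{-5}$.

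## 5 Related Works

After [1], fully first-order rates were improved under strong convexity [2, 3] and PL conditions [4, 5]. Moreau-envelope methods [7, 8] allow a general non-convex $g$. For example, [8] obtains $\tilde O(\varepsilon^{-3})$ for a fixed relaxation under a constraint qualification. Their constraint expresses first-order inner stationarity, so inner saddle points and maxima are feasible. The Morse condition of [11] allows several minima but excludes folds. Jiang et al. [12] treat folds through Gaussian smoothing of an algorithm-dependent outer objective, which is a different target.

The closest work is that of Zhang et al. [9], who propose formulation (2). Second-order inner constraints appear earlier in [10]. The criterion in [9] is a regularized hypergradient, defined under a strict-saddle hypothesis, with no multiplier for the curvature constraint. In the example of Proposition 1(ii), this quantity stays away from zero on the whole feasible set as the regularization vanishes. To our knowledge, neither a complexity bound for the KKT system of (2) with general $g$ nor a matching lower bound was known.

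Our upper bound combines an exact penalty with the Moreau-envelope analysis of Davis and Drusvyatskiy [13], randomized Lanczos iteration [14], and gradient-only curvature search [15]. Proposition 2 adapts the transversality argument of nonlinear semidefinite programming [21].

Our lower bound uses the chaining and random rotation paradigm of [6]. Lower bounds for weakly convex minimization [16] count subgradients, and do not capture the cost of finding curvature directions. Matrix-vector lower bounds [17–19] concern a fixed matrix, and our simulation of adaptive queries by Krylov steps is in the spirit of [18]. The main work here is to make these costs multiply within one smooth, regular bilevel problem. The orthogonality argument in Lemma 4 is the classical wandering-subspace argument for shifts [20].

## 6 Conclusion and Future Work

BO with a multimodal inner problem has a KKT theory that includes folds, and a simple fully first-order method attains its optimal rate. The exponents refer to Definition 1, which asks for exact complementarity at a point near the output. Looser criteria may be cheaper. Our analysis assumes exact gradients and arithmetic, and genericity gives no quantitative bound on $\kappa$. Stochastic gradients and empirical performance remain to be studied.

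## A Proof of the Results in Sections 2 and 4.1

### A.1 Proof of Proposition 1

(i) Fix $v$. Decreasing $\mu$ if necessary, assume $\alpha\mu\le1$. All points $\theta_t$ of a gradient descent trajectory have the same attraction point. Writing $q_t=q^\diamond(v,\theta_t)\ge0$, we have

$$q_{t+1}\le q_t-\tfrac\alpha2\|c(v,\theta_t)\|^2\le(1-\alpha\mu/2)\,q_t .$$

Hence

$$\|\theta_{t+1}-\theta_t\|^2\le2\alpha q_t\le2\alpha(1-\alpha\mu/2)^t\|c(v,\theta_0)\|^2/\mu.$$

So the continuous maps $\theta_0\mapsto\theta_t$ converge locally uniformly, and $\theta^\diamond(v,\cdot)$ is continuous. Its image is the set of stationary points, which is therefore connected.

(ii) Here $H=1-2(1+\theta^2)^{-3/2}\in[-1,1)$. The third derivative of $g$ in $\theta$ is nonzero at the zeros of $H$, so every local minimizer is nondegenerate. At the points under consideration, therefore, $\nabla q^\diamond=(\theta^\diamond-\theta,\ c)$. Since $|c|\le|\theta-\theta^\diamond|$,

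$$\|\nabla f+\lambda\nabla q^\diamond\|^2\ge(\lambda c)^2+(f'(\theta)+\lambda c)^2\ge f'(\theta)^2/2 .$$

This is at least $1/34$ when $|\theta|\ge1/4$.

Suppose $|\theta|<1/4$. The gradient descent map is increasing, so the trajectory moves monotonically to the nearest stationary point downhill. Since $H\le-0.4$ on $[-\frac12,\frac12]$, it crosses a length at least $1/4$ of this interval. Thus $q^\diamond\ge0.4/32>1/100$. ∎

### A.2 Proof of Proposition 2

(i) The map $(x,a,A)\mapsto(c+a+A\theta,\ H+A)$ is a submersion. By the parametric transversality theorem, for almost every $(a,A)$ the perturbed map $x\mapsto(c,H)$ is transversal to each manifold $\{0\}\times\{\text{rank}=r\}$, $0\le r\le n$.

The tangent space of the rank-$r$ manifold at $H$ is $\{HX+X^\top H\}$. It is orthogonal to every $Z\in\mathbb S^n$ with $HZ=0$. So at a point with $q=0$, the relations $(\omega,Z)\in\mathcal M(x)$ and $\mathcal A_x(\omega,Z)=0$ force $(\omega,Z)=0$.

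If no $\kappa$ worked on some compact set, there would be points $x_k$ in it and $(\omega_k,Z_k)\in\mathcal M(x_k)$ with $q(x_k)\to0$, $\|\omega_k\|+\operatorname{tr}Z_k=1$ and $\mathcal A_{x_k}(\omega_k,Z_k)\to0$. A limit point contradicts the previous paragraph.

(ii) Taking $Z=0$ shows that $Dc(x)$ is onto. We claim that some $d\in\ker Dc(x)$ makes $DH(x)[d]$ positive definite on $\ker H(x)$. Otherwise, separation gives a nonzero $Z\succeq0$ with $HZ=0$ and $\nabla\langle Z,H\rangle\perp\ker Dc$. Then $\mathcal A_x(\omega,Z)=0$ for some $\omega$, which contradicts regularity.

Take a $C^1$ curve in $\{c=0\}$ that leaves $x$ with velocity $d$. By a Schur complement, $H\succ0$ on this curve for small positive times. The two properties just established are Robinson's constraint qualification, under which local solutions have Lagrange multipliers [21, Theorem 3.9]. ∎

## B Proof of the Result in Section 4.2

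The parameters are

$$
\begin{gathered}
\lambda=\frac{4\Delta}\delta,\quad\rho=3\lambda L,\quad\xi=\frac{\varepsilon^2}{100\rho^3},\quad\eta=\frac{\varepsilon^2}{400\rho\lambda},\quad K=\Big\lceil\frac{100\Delta}{\xi\varepsilon^2}\Big\rceil,\\
p=\frac1{100K},\quad h=\frac{\eta p}{8Ln},\quad T=\min\Big\{n,\ 1+\Big\lceil\sqrt{2L/\eta}\,\log\frac{256Ln}{\eta p^2}\Big\rceil\Big\}.
\end{gathered}\tag{4}
$$

Note that $\lambda\ge1$ and $\eta\le L$. Let $F=f+\lambda q$ and $G_k=\nabla f(x_k)+\lambda\nabla\hat q_k(x_k)$.

### B.1 Lemmas

**Lemma 1.** *Conditionally on $x_k$, with probability at least $1-p$ we have $-s_k^\top H(x_k)s_k\ge\nu(x_k)-\eta$.*

**Lemma 2.** *We have $\|G_k\|\le\rho$. On the event of Lemma 1, for all $x$,*
$$F(x)\ge F(x_k)+\langle G_k,x-x_k\rangle-\tfrac\rho2\|x-x_k\|^2-2\lambda\eta .$$

### B.2 Proof of Theorems 1 and 2

We can write

$$q(x)=\max\{\langle\omega,c(x)\rangle-\langle Z,H(x)\rangle:\ \|\omega\|\le1,\ Z\succeq0,\ \operatorname{tr}Z\le1\}.$$

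Each function in this maximum has a $2L$-Lipschitz gradient, so $F+\frac\rho2\|\cdot\|^2$ is convex. By Danskin's theorem, $\partial q(x)$ consists of the vectors $\mathcal A_x(\omega,Z)$ with $(\omega,Z)$ a maximizer. Every maximizer lies in $\mathcal M(x)$. If $q(x)>0$, it also satisfies $\|\omega\|+\operatorname{tr}Z\ge1$.

With probability at least $0.99$, the event of Lemma 1 holds for all $k<K$. Assume that it does. Let $\hat x_k$ minimize $F(x)+\rho\|x-x_k\|^2$, let $e_k$ be the minimum value, and put $a_k=2\rho\|\hat x_k-x_k\|$. Strong convexity gives $F(x_k)\ge F(\hat x_k)+\frac32\rho\|\hat x_k-x_k\|^2$. By Lemma 2,

$$\langle G_k,\hat x_k-x_k\rangle\le-\rho\|\hat x_k-x_k\|^2+2\lambda\eta .$$

Therefore

$$
\begin{aligned}
e_{k+1}&\le F(\hat x_k)+\rho\|\hat x_k-x_k+\xi G_k\|^2\\
&\le e_k-\tfrac\xi2a_k^2+4\rho\xi\lambda\eta+\rho^3\xi^2=e_k-\tfrac\xi2a_k^2+\tfrac{\xi\varepsilon^2}{50}.
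\end{aligned}\tag{5}
$$

We have $e_0\le F(x_0)\le f(x_0)+\Delta$ and $e_K\ge\inf f$. Summing (5) gives $\frac1K\sum_{k<K}a_k^2\le0.08\,\varepsilon^2$. So at least $92\%$ of the indices have $a_k\le\varepsilon$, and the output index is one of them with overall probability at least $0.9$.

Fix such a $k$ and set $\hat x=\hat x_k$. Its distance from $x_k$ is at most $\varepsilon/(2\rho)=\varepsilon\delta/(24\Delta L)$. By (5),

$$F(\hat x)\le e_k\le e_0+(K-1)\xi\varepsilon^2/50\le f(x_0)+3\Delta .$$

Hence $f(\hat x)\le f(x_0)+3\Delta$ and $q(\hat x)\le4\Delta/\lambda=\delta$. Optimality of $\hat x$ gives

$$2\rho(x_k-\hat x)=\nabla f(\hat x)+\mathcal A_{\hat x}(\lambda\omega,\lambda Z)$$

for a maximizer $(\omega,Z)$. So $\hat x$ is $(\varepsilon,\delta)$-KKT. The subgradient inequality for $F+\frac\rho2\|\cdot\|^2$ gives (3). This proves Theorem 1.

In Theorem 2 we have $q(\hat x)\le\delta\le1/\kappa$. If $q(\hat x)>0$, regularity gives

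$$\lambda\le\kappa\|\mathcal A_{\hat x}(\lambda\omega,\lambda Z)\|\le\kappa(L+\varepsilon)\le2\kappa L .$$

This contradicts $\lambda=4\kappa(\Delta+L)$. ∎

### B.3 Proof of Lemmas

**Proof of Lemma 1.** Write $H=H(x_k)$, $\lambda_1=\lambda_{\min}(H)$ and $\iota=\sqrt nLh=\eta p/(8\sqrt n)$. The errors $y_t-Hr_t$ have norm at most $Lh/2$. So the form minimized in step 3 differs from $s^\top Hs$, where $s=\sum_t\alpha_tr_t$, by at most $\iota/2$.

It suffices to find a unit vector in $\mathrm{span}(r_1,\dots,r_T)$ with Rayleigh quotient at most $\lambda_1+3\eta/4$. Indeed, if step 3 then returns $0$, we have $\lambda_1\ge-\eta$. Otherwise $s_k^\top Hs_k\le\min\{\lambda_1+\eta,\ \iota/2\}$. The case $T=n$ is immediate, so assume $T<n$.

For $t<T$, let $e_t$ be the component of $y_t-Hr_t$ orthogonal to $r_1,\dots,r_{t+1}$. Set

$$\tilde H=H+\sum_{t<T}(e_tr_t^\top+r_te_t^\top).$$

Then $\|\tilde H-H\|\le\iota$, and $\tilde Hr_t\in\mathrm{span}(r_1,\dots,r_{t+1})$ for $t<T$. So $\mathrm{span}(r_1,\dots,r_T)$ contains $P(\tilde H)r_1$ for every polynomial $P$ of degree less than $T$.

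Let $u$ be a unit eigenvector of $H$ for $\lambda_1$. With probability at least $1-p$, we have $|\langle u,r_1\rangle|\ge p/\sqrt n$. Let $\Pi$ be the spectral projector of $\tilde H$ for $(-\infty,\lambda_1+\eta/4]$. Since $\|(\tilde H-\lambda_1I)u\|\le\iota$, we get $\|u-\Pi u\|\le4\iota/\eta$. Hence $\|\Pi r_1\|\ge p/(2\sqrt n)$.

Let $P$ be the Chebyshev polynomial of degree $T-1$ for the interval $[\lambda_1+\eta/2,\ \lambda_1+\eta/2+2L]$. No eigenvalue of $\tilde H$ lies to the right of this interval. We have $|P|\le1$ on the interval, and $|P|\ge\frac12(1+\sqrt{\eta/(2L)})^{T-1}$ on $(-\infty,\lambda_1+\eta/4]$. The $\tilde H$-Rayleigh quotient of $P(\tilde H)r_1$ is therefore at most

$$\lambda_1+\frac\eta2+\frac{32Ln}{p^2}\big(1+\sqrt{\eta/(2L)}\big)^{-2(T-1)}\le\lambda_1+\frac{5\eta}8 .$$

Replacing $\tilde H$ by $H$ adds at most $\iota\le\eta/8$. ∎

**Proof of Lemma 2.** By Taylor's formula,

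$$\hat q_k(x)=\int_0^1\langle d_k,c(x+\tau hd_k)\rangle\,d\tau-\int_{-1}^1(1-|\tau|)\,s_k^\top H(x+\tau hs_k)s_k\,d\tau .$$

So $\hat q_k$ and $\nabla\hat q_k$ are $2L$-Lipschitz. Consequently $f+\lambda\hat q_k$ and its gradient are $\rho$-Lipschitz. The same formula gives $\hat q_k\le q+Lh$ everywhere and, on the event of Lemma 1, $\hat q_k(x_k)\ge q(x_k)-\eta-Lh$. Apply the quadratic lower bound for $f+\lambda\hat q_k$ at $x_k$, and use $2Lh\le\eta$. ∎

## C Proof of the Result in Section 4.3

Notation introduced in this appendix is local to it. The constants $C,C_0,C_1,\dots$ are absolute, and $C$ may change between occurrences. In particular, they do not depend on the integers $N,B,d$ below. We take

$$N=\lfloor(8C_5\varepsilon\delta)^{-2}\rfloor,\qquad B=\lceil\delta N\rceil,\qquad\beta=B/N,$$

with $C_5$ from (12). For small $c_0$, $N$ is large, $B\ge2$, and $\delta\le\beta\le2\delta\le1$. The integer $d$ is a sufficiently large fixed power of $N$.

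A *density* is a matrix $Z\succeq0$ with trace $1$. The *uniform density* on a subspace is its orthogonal projector divided by its dimension.

### C.1 Technical Lemmas

Let $A$ be the Laplacian of the path with $N^2$ sites, so that $y^\top Ay=\sum_i(y_{i+1}-y_i)^2$. Put $C_0=10^6$, $\ell_0=\lceil\sqrt N\rceil$ and $\ell=\lceil12\ell_0/C_0\rceil$. Let $b$ be the indicator of the first $\ell$ sites, normalized to unit length.

**Lemma 3.** *The matrix $-NA+C_0bb^\top$ has exactly one positive eigenvalue, and it is at least $2$. Its unit eigenvector $w$ satisfies*

$$w^\top Aw\le C_0/N,\qquad\max_iw_i^2\le3\sqrt{C_0/N},\qquad\sum_{i\le\ell}w_i^2\le1/20 .$$

The next lemma limits what any sequence of Krylov steps can learn about $N$ copies of $w$.

**Lemma 4.** *Let $\mathcal S^0\subset\mathbb R^{N^2}\otimes\mathbb R^N$ consist of the vectors supported on the first $\ell$ sites. Let $\mathcal S^{k+1}=\mathcal S^k+\mathrm{span}\{(A\otimes I)y^k\}$, with arbitrary $y^k\in\mathcal S^k$. There is an absolute $c_1>0$ such that, for $k\le2c_1N^{3/2}$,*

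$$\operatorname{tr}\big(\mathrm{Proj}_{\mathcal S^k}\,(ww^\top\otimes I)\big)\le N/8 .$$

### C.2 The hard instance

**Blocks.** Let $\mathbb R^n=\mathbb R^{N^2}\otimes\mathbb R^d$. For $1\le j\le B$, let $\Xi_j$ project $\mathbb R^d$ onto the coordinates $(j-1)N+1,\dots,jN$. Define

$$W=A\otimes I,\quad I_j=I\otimes\Xi_j,\quad P_j=bb^\top\otimes\Xi_j,\quad\Pi_j=ww^\top\otimes\Xi_j,\quad U_j=\Pi_j/N .$$

*Block $j$* is the range $\mathcal H_j$ of $I_j$. For $V\in\mathbb S^n$, write $V_{[j]}=I_jVI_j$ and

$$z_j(V)=N\|V_{[j]}-2U_j\|_F^2,\qquad z_0=0 .$$

Since $d\ge(B+2)N$, for every $\theta$ there is an $N$-dimensional subspace of $\ker W$ orthogonal to $\theta$ and to all blocks. Let $Z_\theta$ be its uniform density.

**The chain.** Let $C_1=(4+\sqrt{C_0})^2$. Fix three smooth functions on $[0,\infty)$:

- $\pi$ is nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.
- $\tau$ is nonincreasing, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$.
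- $\psi$ is nondecreasing, with $\psi'=1$ on $[0,C_1]$ and $\psi=0$ on $[C_1+1,\infty)$. Thus $\psi\le0$.

Set

$$o_j=C_0\big(\pi(z_{j-1})-\pi(z_j)\big),\qquad\Phi=\sum_{j=1}^B\Big[C_2+C_1\tau(z_j)\big(\psi(z_j)+\psi(z_{j-1})\big)-C_0\pi(z_j)\Big],$$

where $C_2$ is large enough that each summand lies in $[4,C_2]$. Define

$$\Gamma(V)=W+V-\frac1N\sum_jo_jP_j-\Big(\frac12\|V\|_F^2+\frac\Phi N\Big)I .$$

For a density $Z$, differentiation gives

$$E(V,Z):=-\nabla_V\langle Z,\Gamma(V)\rangle=V-Z+R,\qquad R=\sum_j\gamma_j(V_{[j]}-2U_j), \tag{6}$$

where, with the conventions $\tau(z_{B+1})=0$ and $P_{B+1}=0$,

$$
\begin{aligned}
\gamma_j/2={}&C_1\tau'(z_j)\big(\psi(z_j)+\psi(z_{j-1})\big)+C_1\big(\tau(z_j)+\tau(z_{j+1})\big)\psi'(z_j)\\
&-C_0\pi'(z_j)\big(1+\langle Z,P_j-P_{j+1}\rangle\big).
\end{aligned}\tag{7}
$$

All three terms in (7) are nonnegative and bounded, and they vanish when $z_j\ge C_1+1$. Hence $\|R\|_F^2\le C_3\beta$.

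Each of $\pi(z_j),\tau(z_j),\psi(z_j)$ is a bounded function of $V_{[j]}$, with first derivative $O(\sqrt N)$ and second derivative $O(N)$. The maps $V\mapsto V_{[j]}$ are mutually orthogonal projections, each summand of $\Phi$ involves at most two consecutive blocks, and the $P_j$ have orthogonal ranges. Since $B\le N$, it follows that on $\{\|V\|_F\le5\}$ the map $\Gamma$ and its first two derivatives are bounded by absolute constants. Here inputs are measured in Frobenius norm and outputs in operator norm.

**The objectives.** The outer variable is $v=(V,a)\in\mathbb S^n\times\mathbb R^n$, with the Frobenius inner product on $\mathbb S^n$. Fix three smooth cutoffs:

- $\sigma(V)=\sigma_0(\|V\|_F)\,V/\|V\|_F$, where $0\le\sigma_0'\le1$, and $\sigma_0$ is the identity on $[0,4]$ and constant on $[5,\infty)$. Thus $\sigma$ is $1$-Lipschitz and $\|\sigma(V)\|_F\le5$.
- $\varphi$ is nondecreasing and zero on $[0,3]$, with $\varphi'=1$ on $[4,\infty)$.
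- $\chi$ equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.

With $u=\|\theta\|^2$, let

$$f=\sqrt{1+u}+\varphi(\|V\|_F),\qquad g=\tfrac12\chi(u/u_1)\,\theta^\top\Gamma(\sigma(V))\theta+\tfrac12\int_0^ut(s)\,ds-\langle a,\theta\rangle .$$

It remains to choose $u_1$ and $t$. Rescaling $\theta$ shows that the $\theta$-Hessian of the first term of $g$ has norm at most a constant $C_4$ that does not depend on $u_1$. Put $u_0=C_0+C_2+C_3+1$ and $u_1=u_0+C_4+1$, and let

$$t(u)=\beta u+(u-u_0)_+^4\qquad(0\le u\le u_1).$$

Extend $t$ to a nondecreasing $C^3$ function that is constant on $[u_1+1,\infty)$, with derivatives up to order three bounded by absolute constants. Then

$$H\succ0\ \text{ if }u\ge u_1,\qquad H=\Gamma(\sigma(V))+t(u)I+2t'(u)\theta\theta^\top\ \text{ if }u<u_1. \tag{8}$$

The derivatives of $\theta\mapsto\chi(u/u_1)\theta\theta^\top$ up to order four are bounded in nuclear norm by absolute constants. Together with the bounds on $\Gamma$, this gives Assumption 1 with an absolute $L$. Each $g(v,\cdot)$ grows quadratically.

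Choose $\theta_0$ with $\|\theta_0\|^2=3u_1$, and set $V_0=0$ and $a_0=t(3u_1)\theta_0$. Then $q(x_0)=0$, and Assumption 2 holds with $\Delta=\sqrt{1+3u_1}$.

Finally, draw a Haar orthogonal matrix $Q$ and use the inner objective

$$g^Q(V,a,\theta)=g(Q^\top VQ,\ Q^\top a,\ Q^\top\theta).$$

This change of variables is an isometry that preserves $f$. Moreover $q(x_0)=0$ for every $Q$.

### C.3 Lemmas

**Lemma 5.** *Let $\mu\ge0$, and let $Z$ be a density supported on the bottom eigenspace of $\Gamma(V)+\mu\theta\theta^\top$. If $\|E(V,Z)\|_F\le1/(4\sqrt N)$, then $z_j(V)\le1$ for all $j$.*

**Lemma 6.** *The function $g$ is $((L+2)/\delta)$-regular everywhere. Every $(\varepsilon,\delta)$-KKT point of $(f,g)$ satisfies $\sigma(V)=V$ and $z_j(V)\le1$ for all $j$.*

**Lemma 7.** *Divide the queries of an algorithm for $(f,g^Q)$ into $\lfloor B/2\rfloor$ consecutive phases of $\lfloor c_1N^{3/2}\rfloor$ queries each. With probability at least $0.9$, for every $j$, every query of phase $j$ satisfies $z_i(Q^\top\sigma(V)Q)>3$ for all $i\ge j$.*

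### C.4 Proof of Theorem 3

Part 1 follows from Section C.2 and Lemma 6.

For part 2, count the output as one more query. Lemma 7 covers

$$\lfloor B/2\rfloor\lfloor c_1N^{3/2}\rfloor=\Omega(\delta N^{5/2})=\Omega(\delta^{-4}\varepsilon^{-5})$$

queries. On its event, the matrix $V$ of the output has $z_i(Q^\top\sigma(V)Q)>3$ for at least $B/2$ indices $i$. By Lemma 6, the matrix $\hat V$ of any $(\varepsilon,\delta)$-KKT point has $z_i(Q^\top\sigma(\hat V)Q)\le1$ for all $i$. Summing over these blocks,

$$\|V-\hat V\|_F^2\ge\|\sigma(V)-\sigma(\hat V)\|_F^2\ge\frac B2\cdot\frac{(\sqrt3-1)^2}N\ge\frac\delta4 .\qquad∎$$

### C.5 Proof of Lemmas

#### Proof of Lemma 5

Define $\mathcal TX=X+\sum_j\gamma_jX_{[j]}$ on $\mathbb S^n$, and let $\|X\|_*^2=\langle X,\mathcal T^{-1}X\rangle$. Since $\gamma_j\ge0$,

$$\|X\|_*\le\|X\|_F,\qquad\|X_{[j]}\|_F\le\sqrt{1+\gamma_j}\,\|X\|_* .$$

Put $\alpha_j=2\gamma_j/(1+\gamma_j)$. Solving (6) for $V$ gives

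$$V=\mathcal T^{-1}(Z+E)+\sum_j\alpha_jU_j,\qquad V_{[j]}-2U_j=\frac{(Z+E)_{[j]}-2U_j}{1+\gamma_j}. \tag{9}$$

Let $Z'$ be any density with $Z'\theta=0$. The hypothesis on $Z$ gives

$$\langle Z,\Gamma\rangle\le\langle Z,\Gamma+\mu\theta\theta^\top\rangle\le\langle Z',\Gamma\rangle.$$

Substitute (9) into this inequality. Multiples of $I$ cancel, and we obtain

$$\langle Z-Z',\mathcal T^{-1}(Z+E)\rangle\le\frac1N\langle Z-Z',M\rangle,\qquad M:=-NW+\sum_j(o_jP_j-\alpha_j\Pi_j). \tag{10}$$

*Step 1: the completed blocks form an initial segment.* Take $Z'=Z_\theta$ and $X=Z+E$. We have $MZ'=0$, $M\preceq C_0I$ and $\|Z'+E\|_F\le2/\sqrt N$. Since $Z-Z'=X-(Z'+E)$, (10) gives

$$\|X\|_*^2\le C_0/N+2\|X\|_*/\sqrt N .$$

Thus $\sqrt N\|X\|_*\le2+\sqrt{C_0}$. By (9),

$$z_j\le C_1/(1+\gamma_j)\qquad\text{for all }j .$$

In particular, $\psi'(z_j)=1$ for all $j$. If $z_j\le2$, then (7) gives $\gamma_j\ge2C_1$, and also $\gamma_{j-1}\ge2C_1$ when $j>1$. Hence $z_j\le1$ and $z_{j-1}\le1$. So there is an index $k\le B+1$ such that $z_j\le1$ for $j<k$ and $z_j>2$ for $j\ge k$.

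*Step 2: the segment contains every block.* Suppose $k\le B$. Then $o_k=C_0$ and all other $o_j$ vanish. Consider $M'=M-\Pi_k/(1+\gamma_k)$. By Lemma 3, the range of $\Pi_k$ is an eigenspace of $M'$, with eigenvalue at least

$$2-\frac{2\gamma_k+1}{1+\gamma_k}>0,$$

and $M'\preceq0$ on its orthogonal complement. So this range is the top eigenspace of $M'$.

Let $Z'$ be the uniform density on an $(N-1)$-dimensional subspace of this range that is orthogonal to $\theta$. Now put $X=Z+E-U_k$. Since $\mathcal T^{-1}U_k=U_k/(1+\gamma_k)$, (10) gives

$$\langle Z-Z',\mathcal T^{-1}X\rangle\le\tfrac1N\langle Z-Z',M'\rangle\le0 .$$

Using $Z-Z'=X-(Z'-U_k+E)$ and the Cauchy–Schwarz inequality,

$$\|X\|_*\le\|Z'-U_k\|_F+\|E\|_F\le\frac1{\sqrt{N(N-1)}}+\frac1{4\sqrt N}\le\frac1{3\sqrt N}.$$

By (9), $V_{[k]}-2U_k=(X_{[k]}-U_k)/(1+\gamma_k)$. Hence $z_k\le(4/3)^2<2$, a contradiction. ∎

#### Proof of Lemma 6

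Let $q(x)\le\delta$ and $(\omega,Z)\in\mathcal M(x)$. If $u<1$, then (8) gives

$$\langle Z_\theta,H\rangle\le\frac{\|\sigma(V)\|_F}{\sqrt N}-\frac{\|\sigma(V)\|_F^2}2-4\beta+\beta\le\frac1{2N}-3\beta<-\delta,$$

which is impossible. So $u\ge1$.

If $Z\ne0$, then $H$ is not positive definite, so $u<u_1$. In this case put $y=(u-u_0)_+$. Differentiating (8) in the direction $\theta$,

$$D_\theta H[\theta]=2ut'I+(4t'+4ut'')\theta\theta^\top,\qquad2u\beta I\preceq D_\theta H[\theta]\preceq C(\beta+y^2)I . \tag{11}$$

*Regularity.* The $a$-component of $\mathcal A=\mathcal A_x(\omega,Z)$ is $-\omega$. So $\|\omega\|\le\|\mathcal A\|$ and $\|\nabla\langle Z,H\rangle\|\le(1+L)\|\mathcal A\|$. By (11), $\|\nabla\langle Z,H\rangle\|\ge2\delta\operatorname{tr}Z$. Hence $\|\omega\|+\operatorname{tr}Z\le(L+2)\|\mathcal A\|/\delta$.

*KKT points.* Now suppose also that $\|\nabla f+\mathcal A\|\le\varepsilon$. Since $f$ does not depend on $a$, we have $\|\omega\|\le\varepsilon$. So $r=\nabla f-\nabla\langle Z,H\rangle$ has norm at most $(1+L)\varepsilon$.

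The derivative of $f$ along $\theta/\|\theta\|$ is $\sqrt{u/(1+u)}\ge1/\sqrt2$. For small $c_0$, it follows that $Z\ne0$. By (11),

$$\zeta:=\operatorname{tr}Z\ge\frac1{C(\beta+y^2)} .$$

In particular, $\zeta$ is bounded below by an absolute constant. Put $\bar Z=Z/\zeta$ and $E=E(\sigma(V),\bar Z)$.

Suppose $\|V\|_F\ge3$, and let $\bar V=V/\|V\|_F$. By (6), $\langle E,\bar V\rangle\ge3-1-\sqrt{C_3\beta}\ge1$. The component of $r$ along $\bar V$ is then

$$\varphi'(\|V\|_F)+\zeta\,\sigma_0'(\|V\|_F)\,\langle E,\bar V\rangle\ge\min\{1,\zeta\},$$

which is impossible for small $c_0$. So $\|V\|_F<3$ and $\sigma(V)=V$. The $V$-component of $r$ is now $\zeta E$, and therefore

$$\|E\|_F\le C_5\,\varepsilon(\beta+y^2). \tag{12}$$

Next, $\langle\bar Z,H\rangle=-\nu\le0$. By (8), (6) and $1/N\le\beta$,

$$t(u)\le-\langle\bar Z,\Gamma(V)\rangle\le\tfrac12\|V-\bar Z\|_F^2+(C_0+C_2)\beta\le\|E\|_F^2+(u_0-1)\beta .$$

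If $y>0$, then $t(u)\ge\beta u_0+y^4$. This gives

$$\beta+y^4\le\|E\|_F^2\le2C_5^2\varepsilon^2(\beta^2+y^4),$$

which is impossible for small $c_0$. So $y=0$, and (12) yields $\|E\|_F\le2C_5\varepsilon\delta\le1/(4\sqrt N)$. By (8), Lemma 5 applies to $\bar Z$ with $\mu=2t'(u)$. ∎

#### Proof of Lemma 7

Fix the random seed of the algorithm. We simulate its run while revealing $Q$ gradually.

In phase $j$, we answer with the *truncated* objective, in which $\tau(z_i)$ and $\pi(z_i)$ are replaced by $0$ for all $i\ge j$. Near any query that satisfies the conclusion of the lemma, the truncated and true objectives agree. It therefore suffices to prove the conclusion for the simulated run.

Let $\mathcal F_j\subset\mathcal H_j$ consist of the vectors supported on the first $\ell$ sites. It contains the range of $P_j$. A truncated answer depends on $Q$ only through its restriction to $\mathcal H_1+\dots+\mathcal H_{j-1}+\mathcal F_j$ and the two vectors $QWQ^\top\theta$ and $QWQ^\top\dot\theta$. Here $\dot\theta$ is the inner component of $\dot x$.

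*Revealing $Q$.* We maintain a subspace $\mathcal S$ on which $Q$ is known. Conditionally on the past, $Q$ is uniform among its orthogonal extensions. For a vector $y$ determined by the past, we use two operations:

(a) Reveal $Qy$. This adds $y$ to $\mathcal S$.

(b) Reveal $Q^\top y$. If $y\notin Q\mathcal S$, the component of $Q^\top y$ orthogonal to $\mathcal S$ has known length and uniform direction. We generate this direction by projecting a fresh standard Gaussian vector onto $\mathcal S^\perp$. This adds that Gaussian vector to $\mathcal S$.

At the start of phase $j$, apply (a) to bases of $\mathcal H_{j-1}$ (if $j>1$) and $\mathcal F_j$. At each query, apply (b) to $\theta$, to $\dot\theta$, and to orthonormal eigenvectors of $\sigma(V)$ for all eigenvalues of modulus greater than $d^{-1/8}$. There are at most $25d^{1/4}$ such eigenvalues. Then apply (a) to $WQ^\top\theta$ and $WQ^\top\dot\theta$. The truncated answer is now determined by the revealed data.

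*The Gaussian vectors almost miss the blocks.* At most $\mathrm{poly}(N)\,d^{1/4}$ Gaussian vectors are needed, and we draw them in advance. View each as an $N^2\times d$ matrix, and let $\mathcal G\subset\mathbb R^d$ be the span of all their rows. This is a uniformly random subspace, so

$$\mathbb E\Big\|\sum_j\Xi_j\,\mathrm{Proj}_{\mathcal G}\Big\|_F^2=\frac{BN\dim\mathcal G}d\le\mathrm{poly}(N)\,d^{-3/4}.$$

By Markov's inequality and the choice of $d$, with probability at least $0.9$ we have $\|\sum_j\Xi_j\mathrm{Proj}_{\mathcal G}\|\le d^{-1/4}$. Assume this from now on.

*The known subspace.* The space $\mathbb R^{N^2}\otimes\mathcal G$ and all blocks are invariant under $W$. By induction over the operations, throughout phase $j$,

$$\mathcal S\subset(\mathbb R^{N^2}\otimes\mathcal G)+\mathcal H_1+\dots+\mathcal H_{j-1}+\mathcal S_j,$$

where $\mathcal S_j\subset\mathcal H_j$ is obtained from $\mathcal F_j$ by at most $2c_1N^{3/2}$ steps of the kind in Lemma 4. For $i>j$, put $\mathcal S_i=\{0\}$. Let $J_i$ be the projector onto $\mathcal S_i$. Then $\operatorname{tr}(J_i\Pi_i)\le N/8$ for all $i\ge j$.

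Decompose a unit vector $y\in\mathcal S$ according to this sum, and call its first part $y'$. The vectors $y$ and $y'$ have the same component orthogonal to all blocks, so $\|y'\|\le(1-d^{-1/2})^{-1/2}\le2$. Hence

$$\|I_iy-J_iy\|\le2d^{-1/4}\qquad(i\ge j). \tag{13}$$

*Conclusion.* Let $Y=Q^\top\sigma(V)Q$ for a query of phase $j$, and let $i\ge j$. The eigenvalues of $Y$ of modulus greater than $d^{-1/8}$ have total modulus at most $25d^{1/8}$, and their eigenvectors lie in $\mathcal S$. The rest of $Y$ has operator norm at most $d^{-1/8}$, and $\dim\mathcal H_i=N^3$. By (13), $Y_{[i]}$ is within Frobenius distance

$$(100+N^{3/2})\,d^{-1/8}\le\frac1{10\sqrt N}$$

of a matrix $X$ with $X=J_iXJ_i$. Every such $X$ satisfies

$$N\|X-2U_i\|_F^2\ge4N\big(\|U_i\|_F^2-\|J_iU_iJ_i\|_F^2\big)\ge4\Big(1-\frac{\operatorname{tr}(J_i\Pi_i)}N\Big)\ge3.5 .$$

Therefore $z_i(Y)\ge(\sqrt{3.5}-0.1)^2>3$. ∎

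### C.6 Proofs of Technical Lemmas

#### Proof of Lemma 3

A rank-one perturbation of a negative semidefinite matrix has at most one positive eigenvalue. Take $y_i=(1-(i-1)/\ell_0)_+$. Then $\|y\|^2\le\ell_0$ and $y^\top Ay=1/\ell_0$. Since $\ell\le\ell_0/2$, also $\langle b,y\rangle^2\ge\ell/4$. Hence

$$y^\top(-NA+C_0bb^\top)y\ge-\ell_0+3\ell_0\ge2\|y\|^2 .$$

Positivity of the eigenvalue gives $Nw^\top Aw\le C_0$. Consequently

$$\max_iw_i^2\le\min_iw_i^2+\sum_i|w_{i+1}^2-w_i^2|\le N^{-2}+2\sqrt{C_0/N}\le3\sqrt{C_0/N}.$$

For large $N$, we have $\ell\le13\sqrt N/C_0$. So the mass of $w$ on the first $\ell$ sites is at most $39/\sqrt{C_0}<1/20$. ∎

#### Proof of Lemma 4

View vectors as sequences $(y_i)_{i\in\mathbb Z}$ in $\mathbb R^N$ that vanish outside $1,\dots,N^2$. Let $S$ be the right shift. Let $S^*$ be the left shift followed by deletion of site $0$.

Vectors in $\mathcal S^k$ are supported on the first $\ell+k$ sites, so the right end of the path is never reached. For such vectors,

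$$(A\otimes I)y\equiv2y-Sy-S^*y\pmod{\mathcal S^0},\qquad S^*Sy=y .$$

The space $\mathcal S^0$ is $S^*$-invariant. If $\mathcal S^k$ is $S^*$-invariant, these identities give $\mathcal S^{k+1}=\mathcal S^k+\mathrm{span}\{Sy^k\}$, and hence $S^*\mathcal S^{k+1}\subset\mathcal S^k$. By induction, this inclusion holds at every step.

Suppose that step $k$ increases the dimension. Let $y\in\mathcal S^{k+1}$ be a unit vector orthogonal to $\mathcal S^k$. Then $\langle y,(S^*)^ry\rangle=0$ for all $r\ge1$. Thus the translates $S^ry$, $r\in\mathbb Z$, are orthonormal.

Extend $w$ to a sequence $\tilde w$ on $\mathbb Z$ that goes linearly to zero over $\ell_0$ sites at each end. By Lemma 3,

$$\|\tilde w\|^2\le C,\qquad\sum_i(\tilde w_{i+1}-\tilde w_i)^2\le C/N .$$

For a unit vector $e\in\mathbb R^N$, put $p_r=\langle S^ry,\tilde w\otimes e\rangle$. Bessel's inequality gives $\sum_rp_r^2\le C$ and $\sum_r(p_{r+1}-p_r)^2\le C/N$. By the Cauchy–Schwarz inequality,

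$$\langle y,w\otimes e\rangle^2=p_0^2\le\sum_r|p_{r+1}^2-p_r^2|\le2C/\sqrt N .$$

Maximizing over $e$ gives $\|(ww^\top\otimes I)y\|^2\le2C/\sqrt N$. So each step increases the trace by at most $2C/\sqrt N$. Its initial value is $N\sum_{i\le\ell}w_i^2\le N/20$. A sufficiently small $c_1$ keeps the total at most $N/8$. ∎
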